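# The Shortest Confidence Intervals at a Given Design in High-dimensional Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how short a confidence interval for a linear combination of regression coefficients can be at the design matrix actually observed. The errors are Gaussian with known variance. At most $s$ of the $p$ coefficients are nonzero and at most $k$ of these are weak, where $s$ and $k$ are given. For every design and every loading vector, we bound the optimal length from below by the value of a projection program. Under a restricted eigenvalue condition, a projection-based interval is within a factor $C\sqrt{\log p\,\log(ek)}$ of an oracle that knows where the strong signals are. If, in addition, the design has a bounded approximate inverse on vectors with $sp^{\gamma}$ nonzero entries for some $\gamma>0$, and $k$ exceeds a constant, we determine the optimal length up to constant factors. It is the value of the same program with the maximum norm replaced by the Orlicz norm of $\exp(x^2-x^{-2})$. A nonlinear correction of the projection-based estimator attains it.

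*Key words and phrases:* Confidence interval, fixed design, high-dimensional linear models, minimax rate, Orlicz norm, weak signals.

## 1 Introduction

Projection-based methods estimate a regression coefficient by projecting the response onto a direction that is nearly orthogonal to the other covariates; see Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014). Yi and Zhang (2022) let the direction depend on the response. They estimate a surrogate set of strong signals and then balance the variance against the biases due to strong and weak signals. In a modified version, the direction is exactly orthogonal to the surrogate set, so only weak signals cause bias. Li (2020) obtains a related gain by the bootstrap.

These programs are solved at the observed design, and the resulting intervals are valid conditionally on it. It is natural to ask whether the balance they strike is the best possible for that design, among all procedures.

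Existing optimality results leave this open. Cai and Guo (2017) and Xie and Huang (2026) consider Gaussian random designs, with the covariance matrix either known or least favorable. For convex parameter spaces, Donoho (1994) shows that affine procedures are nearly optimal at every design, and Armstrong, Kolesár and Kwon (2020) apply this to regression. Sparse vectors do not form a convex set. The general theory for unions of convex sets (Cai and Low, 2004; Juditsky and Nemirovski, 2020) loses a power of the logarithm of the number of sets, which here is a power of the sparsity. Sharp rates are known for orthonormal designs (Collier, Comminges and Tsybakov, 2017; Xie and Huang, 2025) and for a location parameter under sparse contamination (Kotekal and Gao, 2024).

We answer the question for Gaussian errors with known variance and known bounds $s$ and $k$ on the numbers of signals and weak signals. All results are nonasymptotic and allow any loading vector, sparse or dense.

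1. At **every** design, the value of a projection program is, up to an absolute constant, a lower bound on the optimal length (Theorem 1).
2. Under a restricted eigenvalue condition, a projection-based interval is optimal up to a factor $C\sqrt{\log p\,\log(ek)}$, simultaneously over all sets of strong signals (Theorem 2). No gap between strong and weak signals is needed, and $k$ may exceed $\sqrt n$ or $\sqrt p$.
3. Under the stronger Assumption 2, and for $k$ above a constant, we give the optimal length up to constant factors as the value of an explicit convex program (Theorem 3). The assumption holds with high probability for sub-Gaussian designs with any well-conditioned covariance matrix when $sp^\gamma\log^3p\le n$.

Several ingredients are borrowed. Moment matching by duality goes back to Lepski, Nemirovski and Spokoiny (1999). Trigonometric estimators for sparse means appear in Jin and Cai (2007), Carpentier and Verzelen (2019) and Kotekal and Gao (2024). The surrogate set is estimated by the multi-stage Lasso of Zhang (2010). The step that carries moment matching to an arbitrary design is an interpolation between two compound Poisson priors (Lemma 1).

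Section 2 sets up the problem and estimates the surrogate set. Section 3 establishes the near optimality of projection, and Section 4 derives the exact order. The proofs are in Section 5.

We write $\|\cdot\|$ for the Euclidean norm and $h_T$ for the vector $h$ with its entries outside $T$ set to zero. A vector is $m$-sparse if it has at most $m$ nonzero entries. Positive constants $c,C$ may change from line to line and depend only on the quantities $\alpha,K,\gamma$ introduced below.

## 2 Projection Programs and the Surrogate Set

### 2.1 Model and benchmark

Consider $Y=\mathbf X\beta+\sigma\epsilon$, where $\epsilon\sim N(0,\mathbf I_n)$ and $\sigma$ is known. The matrix $\mathbf X\in\mathbb R^{n\times p}$, $p\ge2$, is fixed and scaled so that its columns have norm at most $\sqrt n$. With $y=Y/\sigma$, $\mathbf Z=\mathbf X/\sqrt n$ and $b=\sqrt n\beta/\sigma$, we have
$$y=\mathbf Zb+\epsilon,\qquad \|Z_j\|\le1 .$$
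The target is $a^\top b$ for a given $a\in\mathbb R^p$. Lengths for $a^\top\beta$ are obtained by multiplying by $\sigma/\sqrt n$.

Fix $\alpha\in(0,1/4]$, integers $1\le k\le s\le p$ and a threshold $D\ge0$. A nonzero $b_j$ is *strong* if $|b_j|>D$ and *weak* otherwise. For a set $A$ with $|A|\le s-k$, let
$$\mathcal B_A=\{b:\ |b_j|>D\text{ for all }j\in A,\ \ \|b_{A^c}\|_0\le k\}.$$
The union $\mathcal B$ of these classes consists of the $s$-sparse vectors with at most $k$ weak entries. Throughout, $A$ denotes a set with $|A|\le s-k$.

Define $L^*(A)$ as the infimum of the numbers $L>0$ for which some interval $I$, possibly randomized, satisfies
$$\mathbb P_b(a^\top b\in I,\ |I|\le L)\ge1-\alpha\quad\text{for all }b\in\mathcal B_A. \tag{2.1}$$
This is the best length available at the design $\mathbf Z$ to an oracle that knows $A$.

### 2.2 Two programs

For a direction $v\in\mathbb R^n$, the estimator $v^\top y$ has standard deviation $\|v\|$ and bias $-w^\top b$, where $w=a-\mathbf Z^\top v$. For $R>0$, define
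$$Q_A(R)=\min\{\|v\|+R\|w\|_\infty:\ w=a-\mathbf Z^\top v,\ w_A=0\}, \tag{2.2}$$
with $\min\emptyset=\infty$. This is a version, for general loadings, of the modified program of Yi and Zhang (2022).

Next let $\varphi(x)=\exp(x^2-x^{-2})$, with $\varphi(0)=0$. This function is even and smooth. It is convex because
$$\varphi''/\varphi=4x^2+2+8x^{-2}-6x^{-4}+4x^{-6}>0 .$$
Hence
$$\|w\|_\varphi=\inf\Big\{\kappa>0:\ \sum_j\varphi(w_j/\kappa)\le k^2\Big\}$$
is a norm. We denote its dual by $\|\cdot\|_\varphi^*$ and define
$$\rho_A=\min\{\|v\|+k\|w\|_\varphi:\ w=a-\mathbf Z^\top v,\ w_A=0\}. \tag{2.3}$$
Both programs make sense for any index set in place of $A$. By the Hahn–Banach theorem,
$$\begin{aligned}Q_A(R)&=\sup\{a^\top h:\ \|\mathbf Zh\|\le1,\ \|h_{A^c}\|_1\le R\},\\ \rho_A&=\sup\{a^\top h:\ \|\mathbf Zh\|\le1,\ \|h_{A^c}\|^*_\varphi\le k\},\end{aligned} \tag{2.4}$$
and the suprema are attained when finite. Note that $\varphi(x)\le k^2$ implies $x^2\le2\log(ek)$, and that $\varphi(1/\sqrt{\log(ep)})\le1/p$. Therefore
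$$\|w\|_\infty\le\sqrt{2\log(ek)}\,\|w\|_\varphi,\qquad \frac{\|h\|_1}{\sqrt{\log(ep)}}\le\|h\|_\varphi^*\le\sqrt{2\log(ek)}\,\|h\|_1. \tag{2.5}$$

### 2.3 Estimating the surrogate set

We use the restricted eigenvalue condition (Bickel, Ritov and Tsybakov, 2009) in the following form.

**Assumption 1.** There is $K\ge1$ such that $\|h\|\le K\|\mathbf Zh\|$ whenever $\|h_{T^c}\|_1\le2\|h_T\|_1$ for some $|T|\le3s$.

For Gaussian rows with bounded variances and smallest eigenvalue bounded below, this holds with high probability once $s\log p/n$ is small (Raskutti, Wainwright and Yu, 2010). The Toeplitz and equicorrelation designs of Yi and Zhang (2022) are of this type.

Following Nemirovski (2000), draw $\xi\sim N(0,\mathbf I_n)$ and put $y^{(1)}=y+\xi$ and $y^{(2)}=y-\xi$. These vectors are independent $N(\mathbf Zb,2\mathbf I_n)$. Let $\lambda=4\sqrt{\log(4p/\alpha)}$ and $F_0=\emptyset$, and iterate
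$$\hat b^{(i)}\in\operatorname*{argmin}_u\Big\{\tfrac12\|y^{(1)}-\mathbf Zu\|^2+\lambda\|u_{F_i^c}\|_1\Big\},\qquad F_{i+1}=\{j:|\hat b^{(i)}_j|>2K^2\lambda\}.$$
The surrogate set is $F=F_{\lceil\log_4s\rceil+1}$.

**Proposition 1.** *Suppose Assumption 1 holds and $D\ge5K^2\lambda$. Let $b\in\mathcal B$ have support $S$. With probability at least $1-\alpha/2$,*
$$|S\cup F|\le3s,\quad |S\triangle F|\le3k,\quad \|b_{F^c}\|\le7K^2\lambda\sqrt k,\quad \|b_{F^c}\|_1\le R_0:=11K^2\lambda k. \tag{2.6}$$

## 3 Near Optimality of Projection

Our first result places no condition on the design beyond the scaling of its columns.

**Theorem 1.** *For every $\mathbf Z$, $a$, $k$, $D$ and $A$,*
$$L^*(A)\ \ge\ \frac1{900}\,Q_A\Big(\frac{k}{\sqrt{\log(ek)}}\Big).$$

By (2.4), $k$ unknown signals are as harmful as an arbitrary dense vector of $\ell_1$ norm $k/\sqrt{\log(ek)}$. The bound can be computed from the design by convex programming.

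For the upper bound, let $(v,w)$ attain $Q_F(R_0)$. With $z_q$ the standard normal $q$-quantile, set
$$I_{\rm P}=\Big[v^\top y^{(2)}\pm\big(\sqrt2\,z_{1-\alpha/4}\|v\|+R_0\|w\|_\infty\big)\Big].$$
Here and below, we report the real line if the program is infeasible. The interval requires $\lceil\log_4s\rceil+1$ Lasso fits and one second-order cone program.

**Theorem 2.** *Suppose Assumption 1 holds and $D\ge5K^2\lambda$. For every $a$, every $A$ and every $b\in\mathcal B_A$,*
$$\mathbb P_b\Big(a^\top b\in I_{\rm P},\ \ |I_{\rm P}|\le C\sqrt{\log p\,\log(ek)}\;L^*(A)\Big)\ge1-\alpha .$$

Thus $I_{\rm P}$ is valid over all of $\mathcal B$. On each $\mathcal B_A$, no procedure improves on it by more than a logarithmic factor, even with knowledge of $A$ and unlimited computation.

## 4 The Exact Order of the Optimal Length

To remove the logarithmic factor, we need more from the design.

**Assumption 2.** There are $\gamma\in(0,1]$ and $\mathbf U\in\mathbb R^{n\times p}$ such that, with $m=\lceil sp^\gamma\rceil$, all $m$-sparse unit vectors $u,h$ satisfy
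$$\|\mathbf Zh\|\le K,\qquad\|\mathbf Uh\|\le K,\qquad|u^\top(\mathbf U^\top\mathbf Z-\mathbf I)h|\le K/\log p .$$

**Remark 1.** Assumption 2 holds in each of the following cases.

- $\mathbf Z$ has full column rank and singular values bounded above and below. Take $\mathbf U=\mathbf Z(\mathbf Z^\top\mathbf Z)^{-1}$.
- $\mathbf Z$ has restricted isometry constant $O(1/\log p)$ at order $2m$. Take $\mathbf U=\mathbf Z$.
- The rows of $\mathbf X$ are i.i.d., centered and sub-Gaussian, their covariance $\boldsymbol\Sigma$ has eigenvalues bounded above and below, and $m\log^3p\le n$. Take $\mathbf U=\mathbf Z\boldsymbol\Sigma^{-1}$. By Bernstein's inequality and a union bound over nets of sparse vectors, the quantities $\|\mathbf Zh\|^2$, $\|\mathbf Uh\|^2$ and $u^\top\mathbf U^\top\mathbf Zh$ are, with high probability, uniformly within $O(\sqrt{m\log p/n})$ of their means. No sparsity of $\boldsymbol\Sigma^{-1}$ is required.

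For large $p$, Assumption 2 implies Assumption 1 with a larger constant; see Lemma 3.

We now describe the estimator. Let $(v,w)$ attain $\rho_F$, and put $\kappa=\|w\|_\varphi$ and $x_j=|w_j|/\kappa$. Let $\mathbf P$ be the projection onto the orthogonal complement of $\{Z_j:j\in F\}$. For $j\notin F$, define
$$T_j=\frac{U_j^\top\mathbf Py^{(2)}}{\sqrt2K}+\zeta_j,$$
where the $\zeta_j$ are independent centered normal variables that bring the variance of $T_j$, given $F$, up to one. Set
$$\hat\theta=v^\top y^{(2)}+\sqrt2K\kappa\sum_{j:\,w_j\ne0}\operatorname{sign}(w_j)f_{x_j}(T_j), \tag{4.1}$$
with the functions $f_x$ of Lemma 5.

The sum in (4.1) estimates the term $w^\top b$ left by the projection. For $x<1$, $f_x$ is essentially soft thresholding at level $4/x$. For $x\ge1$, it is a trigonometric estimator with frequencies of order $x$. In both cases, a signal contributes bias $O(\kappa)$ and a null coordinate contributes variance $O(\kappa^2\varphi(x))$. This explains the norm $\|\cdot\|_\varphi$.

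**Theorem 3.** *Suppose Assumptions 1 and 2 hold, $D\ge5K^2\lambda$, and $k\ge k_0$, where $k_0$ depends only on $\alpha,K,\gamma$. Then, for every $a$ and every $A$,*
$$c\,\rho_A\ \le\ L^*(A)\ \le\ C\rho_A .$$
*Moreover, for a suitable constant $C_1=C_1(\alpha,K,\gamma)$, the interval $I=[\hat\theta\pm C_1\rho_F]$ satisfies*
$$\mathbb P_b\big(a^\top b\in I,\ |I|\le CL^*(A)\big)\ge1-\alpha\quad\text{for every }A\text{ and every }b\in\mathcal B_A .$$

**Example 1.** Let $\mathbf Z=\mathbf I_p$, $a=(1,\dots,1)^\top$ and $A=\emptyset$. By symmetry and convexity,
$$\rho_\emptyset=\min\{\sqrt p,\ k/\varphi^{-1}(k^2/p)\}\asymp k\sqrt{\log(1+p/k^2)} .$$
This is the rate of Collier, Comminges and Tsybakov (2017).

**Example 2.** Let $p=n+1$, let $Z_2,\dots,Z_p$ be the standard basis, and let $Z_1=n^{-1/2}\sum_{j\ge2}Z_j$. Take $a=e_1$ and $s=k=\lfloor n^{2/3}\rfloor$. The assumptions hold for large $n$ with $\mathbf U=\mathbf Z$ and $\gamma=1/6$.

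Every feasible $w$ satisfies $w_1-n^{-1/2}\sum_{j\ge2}w_j=1$. Hence either $|w_1|\ge1/2$, or the other $|w_j|$ average at least $1/(2\sqrt n)$. By (2.5) and Jensen's inequality, $\|w\|_\varphi\ge c(n\log n)^{-1/2}$, and $v=Z_1$ attains this order. Thus
$$L^*(\emptyset)\asymp\frac{k}{\sqrt{n\log n}},\qquad\text{whereas}\qquad|I_{\rm P}|\ge2R_0\|w\|_\infty\ge ck\sqrt{\frac{\log n}{n}} .$$
The first rate agrees with Kotekal and Gao (2024). The second shows that the factor in Theorem 2 is attained for $I_{\rm P}$.

**Remark 2.** The value $\rho_A$ does not involve $\mathbf U$, but the estimator (4.1) does. Any matrix satisfying Assumption 2 will do, so $\mathbf U$ can be chosen from $\mathbf Z$ alone. We do not claim that it can be found in polynomial time in general, nor do we know whether Theorem 3 holds under sparse eigenvalue bounds alone. The constants have not been optimized.

## 5 Technical Details

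### 5.1 Comparing two sparse priors

For a signed measure $\nu=\nu^+-\nu^-$, let $|\nu|$ denote its total mass $\nu^+(\mathbb R)+\nu^-(\mathbb R)$.

**Lemma 1.** *Let $g,V_1,\dots,V_q$ be vectors in a Euclidean space, and let $\xi$ be standard normal in that space. Let $\nu_1,\dots,\nu_q$ be finite signed measures on $\mathbb R$ with bounded supports and moments $\omega_{j\ell}=\int t^\ell d\nu_j(t)$. Let $b_j^\pm$ be the sum of the points of a Poisson process with intensity $\nu_j^\pm$, the processes being independent of each other and of $\xi$. Then the total variation distance $\Delta$ between the laws of $g+\sum_jb_j^+V_j+\xi$ and $\sum_jb_j^-V_j+\xi$ satisfies*
$$4\Delta^2\le\Big\|g+\sum_j\omega_{j1}V_j\Big\|^2+\sum_{\ell\ge2}\frac1{\ell!}\sum_{i,j}\omega_{i\ell}\omega_{j\ell}(V_i^\top V_j)^\ell. \tag{5.1}$$

*Proof of Lemma 1.* For $u\in[0,1]$, let $W_u=ug+\sum_jb_j^uV_j$, where $b_j^u$ is built from the intensity $(1-u)\nu_j^-+u\nu_j^+$. Take a measurable $f$ with $|f|\le1$, and let $\bar f(x)=Ef(x+\xi)$. A compound Poisson law is a convolution exponential, and here its exponent is affine in $u$. Differentiating gives
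$$\frac{d}{du}E\bar f(W_u)=E\Big[g^\top\nabla\bar f(W_u)+\sum_j\int\{\bar f(W_u+tV_j)-\bar f(W_u)\}\,d\nu_j(t)\Big].$$
By the Gaussian change of measure, the right side equals $E[f(W_u+\xi)H]$, where
$$H=g^\top\xi+\sum_j\int\big(e^{tV_j^\top\xi-t^2\|V_j\|^2/2}-1\big)\,d\nu_j(t).$$
Integrating over $u$ and maximizing over $f$, we get $2\Delta\le(EH^2)^{1/2}$. Finally,
$$EH^2=\|g\|^2+2\sum_j\omega_{j1}g^\top V_j+\sum_{i,j}\iint\big(e^{tt'V_i^\top V_j}-1\big)\,d\nu_i(t)\,d\nu_j(t').$$
Expanding the exponential yields (5.1). $\square$

**Lemma 2.** *For any integer $d\ge1$ and any $t>0$, there is a signed measure $\nu_{d,t}$ on $[-t,t]$ with $|\nu_{d,t}|\le d/t$, whose first moment is one and whose moments of orders $2,\dots,d$ vanish.*

*Proof of Lemma 2.* Bernstein's inequality states that $|P'(0)|\le(d/t)\max_{[-t,t]}|P|$ for polynomials of degree at most $d$. Extend $P\mapsto P'(0)$ to $C[-t,t]$ by the Hahn–Banach theorem, and apply the Riesz representation theorem. $\square$

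We shall also use the following bound, valid for $u\ge0$:
$$\sum_{\ell>d}\frac{u^\ell}{\ell!}\le e^{-d}\sum_{\ell\ge0}\frac{(eu)^\ell}{\ell!}\le e^{3u-d}. \tag{5.2}$$

### 5.2 Technical details in Sections 2 and 3

*Proof of Proposition 1.* Let $b^o$ be the least squares fit of $y^{(1)}$ on the columns in $S$, and let $g=\mathbf Z^\top(y^{(1)}-\mathbf Zb^o)$. Then $g_S=0$. For $j\notin S$, $g_j$ is centered normal with variance at most $2$. For $j\in S$, $b^o_j-b_j$ is centered normal with variance at most $2K^2$. Thus, with probability at least $1-2pe^{-\lambda^2/16}=1-\alpha/2$,
$$\|g\|_\infty\le\lambda/2,\qquad\|b^o-b\|_\infty\le K\lambda/2 .$$
We work on this event.

Let $\delta_i=|S\triangle F_i|$ and suppose that $\delta_i\le4s/3$, as is the case for $i=0$. Then $T=S\cup F_i$ has at most $3s$ elements. Put $h=\hat b^{(i)}-b^o$. The optimality condition for $\hat b^{(i)}$ gives
$$\|\mathbf Zh\|^2\le g^\top h+\lambda\big(\|b^o_{F_i^c}\|_1-\|\hat b^{(i)}_{F_i^c}\|_1\big)\le\lambda\|h_{S\triangle F_i}\|_1-\frac\lambda2\|h_{T^c}\|_1 .$$
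Hence $h$ lies in the cone of Assumption 1, and $\|h\|\le K^2\lambda\sqrt{\delta_i}$.

Each $j\in S\triangle F_{i+1}$ either is a weak signal or satisfies $|h_j|>2K^2\lambda$. Therefore $\delta_{i+1}\le k+\delta_i/4\le4s/3$. By induction, $\delta_i\le4k/3+4^{-i}s$, which is at most $3k$ for $i\ge\lceil\log_4s\rceil$.

At the last step, $|b_j|\le2.5K^2\lambda+|h_j|$ for $j\in S\setminus F$. Thus $\|b_{F^c}\|\le3.5K^2\lambda\sqrt{3k}$. Since $b_{F^c}$ is $3k$-sparse, (2.6) follows. $\square$

*Proof of Theorem 1.* Suppose (2.1) holds for some finite $L$. The midpoint $\tilde\theta$ of the interval satisfies
$$\mathbb P_b(|\tilde\theta-a^\top b|\le L/2)\ge3/4\quad\text{for all }b\in\mathcal B_A. \tag{5.3}$$
Fix $h$ with $\|\mathbf Zh\|\le1$ and $\|h_{A^c}\|_1\le k/\sqrt{\log(ek)}$. Choose $b^0$ supported on $A$ with $|b_j^0|>D+|h_j|$ for $j\in A$.

For $j\notin A$, the laws of $y$ under $b^0$ and $b^0+e_j/2$ are within $1/4$ in total variation. The two corresponding events in (5.3) must then intersect, so $|a_j|\le2L$. Consequently, the augmented columns $V_j=(Z_j^\top,a_j/(2L))^\top$, $j\notin A$, satisfy $\|V_j\|^2\le2$.

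Let $\eta=1/100$, $d=\lceil4\log(ek)\rceil$ and $t=\sqrt{d/12}$. For $j\notin A$, put $\nu_j=\eta h_j\nu_{d,t}$. Then
$$\sum_j|\nu_j|\le\eta\|h_{A^c}\|_1\sqrt{12d}\le8\eta k .$$
With $b^\pm$ as in Lemma 1, consider the two priors
$$b=b^0+\eta h_A+b^+\qquad\text{and}\qquad b=b^0+b^- .$$
By Markov's inequality for the number of Poisson points, each gives $\mathcal B_A$ probability at least $1-8\eta$.

Put $\theta^+=\eta a^\top h$ and $\theta^-=0$. Under the respective priors, define
$$y_0=\frac{a^\top b-\theta^\pm}{2L}+\xi_0,$$
where $\xi_0$ is an independent standard normal variable. Apart from a common shift, the two laws of $(y,y_0)$ are those of Lemma 1, with
$$g+\sum_j\omega_{j1}V_j=\big(\eta(\mathbf Zh)^\top,0\big)^\top .$$
By (5.1) and (5.2),
$$4\Delta^2\le\eta^2+(8\eta k)^2\sum_{\ell>d}\frac{(2t^2)^\ell}{\ell!}\le\eta^2+64\eta^2k^2e^{-d/2}\le65\eta^2 .$$
In particular, $\Delta\le0.05$.

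Now consider the statistic
$$W=\tilde\theta-2Ly_0=(\tilde\theta-a^\top b)+\theta^\pm-2L\xi_0 .$$
Since $\mathbb P(|\xi_0|>2)<0.05$, the event $|W-\theta^\pm|\le4.5L$ has probability at least $0.75-0.08-0.05=0.62$ under the corresponding prior. As $2(0.62)-\Delta>1$, the two events intersect. Hence $\eta a^\top h\le9L$. Taking the supremum over $h$ and using (2.4) completes the proof. $\square$

*Proof of Theorem 2.* Condition on $y^{(1)}$ such that (2.6) holds. The columns in $F$ are linearly independent by Assumption 1, so the program is feasible. The error $v^\top y^{(2)}-a^\top b$ has law $N(-w^\top b,2\|v\|^2)$, and $|w^\top b|\le R_0\|w\|_\infty$. Thus $I_{\rm P}$ covers $a^\top b$ with conditional probability at least $1-\alpha/2$, and $|I_{\rm P}|\le CQ_F(R_0)$.

It remains to replace $F$ by $A$. Note that $|F\setminus A|\le4k$ and that $T=F\cup A$ has at most $3s$ elements. Let $\|\mathbf Zh\|\le1$ and $\|h_{F^c}\|_1\le R_0$. If $\|h_{T^c}\|_1\le2\|h_T\|_1$, then $\|h\|\le K$, and so $\|h_{F\setminus A}\|_1\le2K\sqrt k\le R_0$. Otherwise, $\|h_T\|_1\le R_0/2$. In both cases $\|h_{A^c}\|_1\le2R_0$. By (2.4) and (2.2),
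$$Q_F(R_0)\le Q_A(2R_0)\le\frac{2R_0\sqrt{\log(ek)}}{k}\,Q_A\Big(\frac k{\sqrt{\log(ek)}}\Big).$$
The result follows from Theorem 1. $\square$

### 5.3 Technical details in Section 4

Let $d_0=\lceil2/\gamma\rceil$. Since $p\ge k\ge k_0$, we may take $p$ to be large. We use the standard fact that, if a vector $h$ is split into blocks of size $q$ in decreasing order of magnitude, the norms of all blocks but the first sum to at most $\|h\|_1/\sqrt q$.

**Lemma 3.** *Under Assumption 2, for large $p$, every $h$ and every $|T|\le3s$,*
$$\|h\|\le C\|\mathbf Zh\|+C\|h_{T^c}\|_1/\sqrt m .$$

*Proof of Lemma 3.* For $m$-sparse $u$, we have $\|u\|^2/2\le(\mathbf Uu)^\top\mathbf Zu\le K\|u\|\|\mathbf Zu\|$. Split $h_{T^c}$ into blocks of size $\lfloor m/2\rfloor\ge3s$. Let $u$ be $h_T$ plus the first block, and let $r$ be the sum of the norms of the other blocks. Then $\|h\|\le\|u\|+r\le2K(\|\mathbf Zh\|+Kr)+r$. $\square$

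**Lemma 4.** *Let $\mathbf V$ have at most $p$ columns, each of norm at most one, and suppose that $\|\mathbf Vh\|\le2K\|h\|$ for $m$-sparse $h$. Let $\mathbf G^{\circ\ell}$ be the entrywise $\ell$th power of $\mathbf G=\mathbf V^\top\mathbf V$. Then, for every $u$,*
$$u^\top\mathbf G^{\circ\ell}u\le C\|u\|^2+C\,\mathbf 1\{\ell<d_0\}\,\|u\|_1^2/m\qquad(\ell\ge1).$$

*Proof of Lemma 4.* By Schur's inequality, $\mathbf G^{\circ\ell}$ is positive semidefinite and its principal submatrices of order at most $m$ have norm at most $4K^2$. Splitting $u$ into blocks of size $m$ proves the bound for $\ell<d_0$.

Any $m$ entries in a row of $\mathbf G$ have sum of squares at most $4K^2$. Hence the entries beyond the $m$ largest are at most $2K/\sqrt m$ in absolute value. Also $|G_{ij}|\le1$. For $\ell\ge d_0$, the absolute row sums of $\mathbf G^{\circ\ell}$ are therefore at most $4K^2+p(2K/\sqrt m)^{d_0}\le C$. $\square$

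**Lemma 5.** *Let $\xi\sim N(0,1)$ and $d=2d_0$. For each $x>0$, there is a function $f_x$ such that $g_x(\mu)=Ef_x(\mu+\xi)$ satisfies, for all $\mu$:*

1. *$|g_x(\mu)-x\mu|\le C$;*
2. *$g_x^{(\ell)}(0)=0$ for $0\le\ell<d$, and $|g_x^{(\ell)}(\mu)|\le C(1+x)^\ell$ for $1\le\ell\le d$;*
3. *$\operatorname{Var}f_x(\mu+\xi)\le C\varphi(x)+C\,\mathbf 1\{|\mu|>1\}$.*

*Proof of Lemma 5.* First let $x\ge1$. Put $\theta_i=i/(2d)$ for $i=1,\dots,d$. Solve the Vandermonde system $\sum_ic_i\theta_i^{2r+1}=\mathbf 1\{r=0\}$, $0\le r<d$, and define
$$f_x(z)=xz-\sum_{i=1}^dc_ie^{\theta_i^2x^2/2}\sin(\theta_ixz).$$
Then $g_x(\mu)=x\mu-\sum_ic_i\sin(\theta_ix\mu)$, which gives parts 1 and 2. The variance is at most $C(x^2+e^{x^2/4})\le C\varphi(x)$.

Now let $x<1$. Let $H_\ell$ be the probabilists' Hermite polynomials, and recall that $g_x^{(\ell)}(\mu)=E[f_x(\mu+\xi)H_\ell(\xi)]$. Choose bounded functions $\chi_0,\dots,\chi_{d-1}$ with $E[\chi_i(\xi)H_\ell(\xi)]=\mathbf 1\{i=\ell\}$ for $i,\ell<d$. Suitable polynomials multiplied by the indicator of $[-1,1]$ will do. Define
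$$r(z)=\operatorname{sign}(z)(|z|-4/x)_+,\qquad r_i=E[r(\xi)H_i(\xi)],\qquad f_x=x\Big(r-\sum_{i<d}r_i\chi_i\Big).$$
By construction, $g_x^{(\ell)}(0)=0$ for $\ell<d$. For $|\mu|\le1$,
$$Er(\mu+\xi)^2\le E(|\xi|-3/x)_+^2\le Ce^{-9/(2x^2)}\le C\varphi(x).$$
This implies $r_i^2\le C\varphi(x)$ and proves part 3 for $|\mu|\le1$. The remaining claims follow from $|f_x(z)-xz|\le C$. $\square$

*Proof of Theorem 3.* We prove the lower bound in Steps 1–3 and the upper bound in Steps 4–6.

**Step 1: a least favorable direction.** We may assume $\rho_A>0$. Let $(v,w)$ attain (2.3), let $h$ attain the second supremum in (2.4), and put $\kappa=\|w\|_\varphi$. Then
$$\rho_A=a^\top h=v^\top\mathbf Zh+w^\top h\le\|v\|+k\kappa=\rho_A .$$
So, if $w\ne0$, the vector $w/\kappa$ maximizes $u^\top h_{A^c}$ subject to $\sum_{j\notin A}\varphi(u_j)\le k^2$. If $w=0$, choose any maximizer. Let $x_j$ be the absolute values of its entries, and put $\pi_j=|h_j|x_j$. We have
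$$|w_j|=\kappa x_j,\qquad x_j^2\le2\log(ek),\qquad\sum_{j\notin A}\pi_j\le k .$$

If $h_{A^c}\ne0$, the constraint is active, and the Lagrange condition gives $|h_j|=\tau\varphi'(x_j)$ for some $\tau>0$. Since $x\varphi'(x)=2(x^2+x^{-2})\varphi(x)\ge4\varphi(x)$, we get $4\tau k^2\le k$. Thus every $j\notin A$ with $h_j\ne0$ has $x_j>0$ and
$$k\pi_j\le\tfrac12(x_j^2+x_j^{-2})\varphi(x_j)\le\exp\big(2x_j^2-x_j^{-2}/2\big). \tag{5.4}$$

Let $B=\{j\notin A:|h_j|>(\log k)^{-2}\}$. Lemma 3 and (2.5) give $\|h\|^2\le C(1+kp^{-\gamma}\log p)$. Hence $|B|\le\|h\|^2\log^4k\le k/2$ when $k_0$ is large. Let $N=\{j\notin A\cup B:h_j\ne0\}$, which may be empty.

**Step 2: two indistinguishable priors.** Let $\eta\in(0,1)$ be a small constant. For $j\in N$, put
$$d_j=d_0+\lceil3x_j^2\rceil,\qquad t_j^2=(x_j^2+x_j^{-2})/6,\qquad\nu_j=\eta h_j\nu_{d_j,t_j}.$$
Since $d_j/t_j\le Cx_j$, we have $|\nu_j|\le C\eta\pi_j$. Take $b^0$ as in the proof of Theorem 1, and consider the priors
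$$b=b^0+\eta h_{A\cup B}+b^+\qquad\text{and}\qquad b=b^0+b^- .$$
Each has more than $k/2$ Poisson points with probability at most $C\eta$. So each gives $\mathcal B_A$ probability at least $1-C\eta$.

Apply Lemma 1 with $V_j=Z_j$ and $g=\eta\mathbf Zh_{A\cup B}$. The moments of $\nu_j$ of orders $2,\dots,d_j$ vanish, and $d_j\ge d_0$. By Lemma 4, (5.2) and (5.4), the distance $\Delta$ between the two laws of $y$ satisfies
$$\begin{aligned}4\Delta^2&\le\eta^2\|\mathbf Zh\|^2+C\sum_{j\in N}|\nu_j|^2\sum_{\ell>d_j}\frac{t_j^{2\ell}}{\ell!}\\&\le\eta^2+C\eta^2\sum_{j\in N}\pi_j^2\exp\big(-2x_j^2+x_j^{-2}/2\big)\ \le\ \eta^2+C\eta^2\sum_{j\in N}\frac{\pi_j}k\ \le\ C\eta^2 .\end{aligned}$$
Fix $\eta$ so that $\Delta\le0.05$ and each prior gives $\mathcal B_A$ probability at least $0.95$.

**Step 3: separation of the target.** The two prior means of $a^\top b$ differ by $\eta a^\top h=\eta\rho_A$. Put $q_j=\pi_j(x_j^2+x_j^{-2})$. Under either prior,
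$$\operatorname{Var}(a^\top b)\le\sum_{j\in N}a_j^2|\nu_j|t_j^2\le C\sum_{j\in N}w_j^2q_j+C\sum_{j\in N}(Z_j^\top v)^2q_j .$$
For the first sum on the right,
$$\sum_{j\in N}w_j^2q_j=\kappa^2\sum_{j\in N}\pi_j(1+x_j^4)\le C\rho_A^2\,\frac{\log^2k}{k}.$$

For the second sum, if $x_j\ge1$, then $q_j\le2|h_j|x_j^3\le C(\log k)^{-1/2}$. If $x_j<1$, then (5.4) gives $q_j\le Ck^{-1}\exp(-x_j^{-2}/4)$. Treating $x_j^{-2}\le4\log p$ and $x_j^{-2}>4\log p$ separately, we also get $\sum_{j\in N}q_j\le Ck\log p$. By Assumption 2, the $m$ largest of the numbers $(Z_j^\top v)^2$ sum to at most $K^2\|v\|^2$, and each of the others is at most $K^2\|v\|^2/m$. Therefore
$$\sum_{j\in N}(Z_j^\top v)^2q_j\le C\rho_A^2\big\{(\log k)^{-1/2}+p^{-\gamma}\log p\big\}.$$

For large $k_0$, Chebyshev's inequality now shows that $a^\top b$ is within $\eta\rho_A/4$ of its prior mean with probability at least $0.95$. An estimator satisfying (5.3) is thus within $L/2+\eta\rho_A/4$ of that mean with probability at least $0.65$ under each prior. Since $\Delta\le0.05$, these two events intersect. It follows that $L\ge\eta\rho_A/2$, which is the lower bound.

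**Step 4: the bias of $\hat\theta$.** Let $b\in\mathcal B_A$, and condition on $y^{(1)}$ such that (2.6) holds. From now on, $v,w,\kappa,x_j$ are as in (4.1), and indices range over $F^c$. We set $f_0=g_0=0$, and $x_j=0$ when $w_j=0$. With $M=\sqrt{\log p}$, (2.5) gives $1+x_j\le CM$.

Write $\mathbf P\mathbf Zb=\mathbf Z\tilde b$, where $\tilde b$ agrees with $b$ outside $F$. This vector is $3s$-sparse, so
$$\|\tilde b\|\le K\|\mathbf P\mathbf Zb_{F^c}\|\le K^2\|b_{F^c}\|\le CM\sqrt k .$$
The mean of $T_j$ is $\mu_j=(b_j+r_j)/(\sqrt2K)$, where $r=(\mathbf U^\top\mathbf Z-\mathbf I)\tilde b$. By Assumption 2,
$$M^2\|r_T\|^2\le Ck\quad\text{for every set }T\text{ with }|T|\le m. \tag{5.5}$$

Let $J=\{j:b_j\ne0\text{ or }M|r_j|>1\}$. Since $m\ge kp^\gamma$, (5.5) implies
$$|J|\le Ck,\qquad\sum_{j\in J}M|r_j|\le Ck,\qquad\sum_{j\notin J}(M|\mu_j|)^{d_0}\le Ck+p\Big(\frac{Ck}m\Big)^{d_0/2}\le Ck. \tag{5.6}$$
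For $j\notin J$, we have $M|\mu_j|\le1$. Part 2 of Lemma 5 and Taylor's theorem then give
$$|g_{x_j}^{(\ell)}(\mu_j)|\le CM^{2d_0}|\mu_j|^{2d_0-\ell}\le CM^\ell(M|\mu_j|)^{d_0},\qquad0\le\ell\le d_0. \tag{5.7}$$
Recall that $a^\top b=v^\top\mathbf Zb+\sum_{j\in J}w_jb_j$. Using part 1 of Lemma 5 on $J$, and (5.7) with $\ell=0$ outside $J$, we obtain
$$|E\hat\theta-a^\top b|\le C\kappa\sum_{j\in J}(1+M|r_j|)+C\kappa\sum_{j\notin J}(M|\mu_j|)^{d_0}\le Ck\kappa .$$

**Step 5: the variance of $\hat\theta$.** Let $\mathbf G$ be the correlation matrix of the $T_j$. Its principal submatrices of order at most $m$ have norm at most $2$, so Lemma 4 applies. Let $u_\ell$ have entries $\operatorname{sign}(w_j)g_{x_j}^{(\ell)}(\mu_j)$. Mehler's formula gives
$$\operatorname{Var}\Big\{\sum_j\operatorname{sign}(w_j)f_{x_j}(T_j)\Big\}=\sum_{\ell\ge1}\frac{u_\ell^\top\mathbf G^{\circ\ell}u_\ell}{\ell!}\le C\sum_j\operatorname{Var}f_{x_j}(T_j)+\frac Cm\sum_{1\le\ell<d_0}\|u_\ell\|_1^2 .$$
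By part 3 of Lemma 5, the first term is at most $C\sum_j\varphi(x_j)+C|J|\le Ck^2$. By part 2, (5.6) and (5.7), $\|u_\ell\|_1\le CM^\ell k$ for $\ell<d_0$. The second term is therefore at most $Ck^2M^{2d_0}p^{-\gamma}\le Ck^2$.

Together with Step 4, this yields
$$E(\hat\theta-a^\top b)^2\le C(\|v\|+k\kappa)^2=C\rho_F^2 .$$
By Chebyshev's inequality, a large enough $C_1$ gives $I$ conditional coverage at least $1-\alpha/2$.

**Step 6: replacing $F$ by $A$.** Let $\|\mathbf Zh\|\le1$ and $\|h_{F^c}\|^*_\varphi\le k$. Lemma 3 and (2.5) give $\|h\|\le C(1+kM/\sqrt m)$. Since $|F\setminus A|\le4k$, another use of (2.5) shows that
$$\|h_{F\setminus A}\|_\varphi^*\le C\sqrt{k\log(ek)}\,\big(1+kM/\sqrt m\big)\le Ck .$$
Hence $\|h_{A^c}\|_\varphi^*\le Ck$, and (2.4) gives $\rho_F\le C\rho_A$. With Proposition 1, we conclude that
$$\mathbb P_b(a^\top b\in I,\ |I|\le C\rho_A)\ge1-\alpha .$$
This proves $L^*(A)\le C\rho_A$. Combined with the lower bound, it also proves the last statement. $\square$
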